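# Limits of Computing Safety Margins via Trajectory Sensitivities: Recovery Boundaries That Repel Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety margin measures how far parameters can move before a system fails to recover from a given disturbance. Recent algorithms compute it by applying Newton's method to the reciprocal $G$ of the peak trajectory sensitivity. Their guarantees are local and assume that the recovery boundary is controlled by a saddle equilibrium. This work shows that neither restriction can be removed. Take any smooth one-parameter system whose recovery region is an interval with nondegenerate endpoints, one controlled by a periodic orbit with positive unstable multiplier and the other by a saddle. We append one stable state that does not affect recovery, after which the algorithm converges to the saddle endpoint from almost every nominal value. The margin is then overestimated by an unbounded factor, and this happens for an open set of systems. We also construct a family with no periodic orbits and damping $\nu$ in which one endpoint is found only from a set of measure $e^{-\Theta(1/\nu)}$. Finally, we find the sharp order to which $G$ is affine at a nondegenerate saddle endpoint, which shows that $G$ need not have the $C^2$ extension previously asserted.

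## I. Introduction

Whether a power system survives a fault depends on uncertain parameters such as loads and controller gains. The parameter values for which it returns to its stable equilibrium point (SEP) form the *recovery region*. The distance from a nominal value to the boundary of this region is the *safety margin*. Overestimating it is dangerous, because a nearly vulnerable system is then reported to be safe.

Trajectory sensitivities grow large near the recovery boundary, and their reciprocal is observed to be nearly affine there [3]. Fisher and Hiskens [2] therefore locate the boundary by applying Newton's method, with backtracking, to the reciprocal $G$ of the peak sensitivity. The supporting theory of Fisher [1] states that $G$ extends to a $C^2$ function across generic boundary points, and that the algorithms converge from nominal values near the boundary.

That theory does not say how near is near enough. Like the later work [4], it also assumes that the boundary is controlled by an equilibrium. Periodic orbits can control it too, for example near a subcritical Hopf bifurcation [5]. It is conjectured in [1, Remark 7] that $G$ vanishes on the boundary in that case as well, which suggests that the guarantees might carry over.

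This paper shows how far they can be extended. We work with $C^\infty$ systems that have one parameter and whose recovery region is an interval. The endpoints under study are *simple*, a nondegeneracy condition defined in Section II.

1. At a saddle endpoint, $G=c_*d+O(d^{1+\alpha})$ for every $\alpha<\min\{1,\nu\}$. Here $d$ is the distance to the endpoint and $\nu$ is the ratio of the weakest decay rate to the growth rate at the saddle. This threshold is sharp, so the $C^2$ assertion of [1, Theorem 1] fails. Local convergence survives, even without the nonresonance and unique-maximum assumptions of [1], but it can be as slow as bisection.

2. If one endpoint is controlled by a periodic orbit and the other by a saddle, a single added state can make the algorithm miss the first endpoint from almost every nominal value. The added state leaves the recovery region unchanged. The failure occurs on an open set of systems, so no genericity assumption excludes it.

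3. In a lightly damped family satisfying the hypotheses of [1, Theorem 1], the same failure occurs outside a set of nominal values of measure $e^{-\Theta(1/\nu)}$.

Global failure of root-finding iterations is classical [7]. In a closely related setting, [6] reports that Newton steps for a different function can point away from a basin boundary outside a band around it. The failure in our second result occurs arbitrarily close to the boundary, although $G$ vanishes there at a linear rate. The difficulty is to make one smooth system mislead the algorithm at infinitely many scales, which the first result shows is impossible at a saddle.

Our comparison estimate is a quantitative form of the inclination lemma [9], with the saddle exponents familiar from [10]. Its rescaling resembles that of [11]. Our use of expansion near critical points follows the idea behind Barna's theorem on Newton's method; see [8].

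Section II gives background, Section III an example, and Section IV the results. Sections V and VI contain the proofs, and Section VII concludes.

## II. Background

Let $J$ be a compact interval. A *system* on $\mathbb R^n$ is
$$\dot x=V(x,p),\qquad x(0)=y(p),\qquad p\in J,$$
with $V$ and $y$ of class $C^\infty$, together with a hyperbolic SEP $X^s_p$ depending smoothly on $p$. Write $\phi_{(t,p)}$ for the flow and $x(t,p)=\phi_{(t,p)}(y(p))$. The recovery region $R$ is the set of $p$ for which $y(p)$ lies in the region of attraction (RoA) of $X^s_p$.

Systems are topologized by uniform convergence of each derivative on compact sets. An estimate is *locally uniform* if it holds with the same constants for all nearby systems. The letters $c,C$ denote positive constants that may change from line to line.

For $p\in R$ let
$$S(p)=\sup_{t\ge0}\|\partial_px(t,p)\|_1,\qquad G(p)=1/S(p).$$
A pair $(t,\varsigma)\in[0,\infty)\times\{\pm1\}^n$ is *active* at $p$ if $\varsigma^\top\partial_px(t,p)=S(p)$. As in [2], an active pair gives
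$$DG(p)=-G(p)^2\,\varsigma^\top\partial_p^2x(t,p),$$
which equals $G'(p)$ wherever $G$ is differentiable. For a tolerance $\epsilon\ge0$, *the algorithm* is
$$p^{s+1}=p^s+2^{-m}\Delta,\qquad \Delta=-\frac{G(p^s)-\epsilon}{DG(p^s)},\tag{1}$$
where $m\ge0$ is the least integer with $p^{s+1}\in R$. For $\epsilon=0$ this is the iteration of [1, Theorem 2]. For $\epsilon>0$ it is the sequential quadratic programming iteration of [1, Theorem 5] with one parameter.

A *run* may use any active pair at each step. The algorithm *converges from $p_0$ to $q$* if every run from $p_0$ is defined forever and tends to $q$.

A point $p^*\in\partial R$ interior to $J$ is *simple* if the following hold.

- **(a)** $y(p^*)\in W^s(X^*)$, where $X^*$ is a hyperbolic equilibrium or periodic orbit of $V(\cdot,p^*)$ whose stable manifold has codimension one. In the periodic case, the unstable multiplier is positive.
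- **(b)** The graph of $y$ is transverse at $p^*$ to $\bigcup_pW^s(X^*_p)\times\{p\}$, where $X^*_p$ is the continuation of $X^*$.
- **(c)** One of the two branches of $W^u(X^*)\setminus X^*$, called the *recovering branch*, lies in the RoA of $X^s_{p^*}$.

We say that $X^*$ *controls* $p^*$. Simple points persist under perturbation. With one parameter, the hypotheses of [1, Theorem 1] imply (a)–(c) with $X^*$ an equilibrium.

Let $\lambda>0$ be the unstable eigenvalue or Floquet exponent of $X^*$. Let $-\nu\lambda$ be the largest real part of a stable one, with $\nu=\infty$ if there is none. For a periodic orbit, $T$ is the minimal period and $\Lambda=e^{\lambda T}$. We use two standard facts.

**Proposition 1** ([12], [13]).

(i) *The local unstable manifold of $X^*$ has a smooth parameterization $K(u,t)$ such that $K(0,\cdot)$ traces $X^*$ and each curve $t\mapsto K(ue^{\lambda t},t)$ is a trajectory. For a periodic orbit, $K$ is an embedding with $t\in\mathbb R/T\mathbb Z$. For an equilibrium, it is an embedding in $u$ and is independent of $t$. It can be chosen to depend continuously, with all derivatives, on the system.*

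(ii) *Consider a compact set of pairs $(x,p)$ with $x$ in the RoA of $X^s_p$. On a neighborhood of this set, $\phi_{(t,p)}(x)-X^s_p$ and all its derivatives decay exponentially in $t$, locally uniformly. In particular, the derivatives of the flow are bounded there and depend continuously on the system, uniformly in $t\ge0$.*

A *passive extension* appends a scalar state
$$\dot w=Dh(x)V(x,p)-\kappa\,(w-h(x)),\qquad w(0)=h(y(p))+Ae^{p},\tag{2}$$
where $h\in C_c^\infty(\mathbb R^n)$, $\kappa>0$ and $A\ge0$. Its solution is $w=h(x)+Ae^{p-\kappa t}$. In the coordinates $(x,w-h(x))$, the extension is the product of the original system and a stable linear state. It therefore has the same recovery region, safety margins and simple boundary points.

## III. Motivating Example

Consider the quintic Hopf normal form in polar coordinates,
$$\dot\varrho=-\varphi(\varrho),\qquad\dot\theta=1,\qquad\varphi(\varrho)=\varrho(1-\varrho^2)(1+\mu-\varrho^2),$$
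with $0<\mu\le1$ and Cartesian initial condition $(1-p,0)$. The unit circle is a repelling periodic orbit with $\lambda=2\mu$, and it controls $p=0$. For $0<p<1$,
$$\varphi(1-p)\,S(p)=\sup_{t\ge0}\ \varphi(\varrho(t))\,(|\cos t|+|\sin t|).$$

Let $\sigma(p)$ be the time at which $\varphi(\varrho(t))$ reaches its maximum $\varphi_*$, so that $\sigma\to\infty$ as $p\downarrow0$. The supremum equals $\sqrt2\varphi_*$ when $\sigma$ is an odd multiple of $\pi/4$. At even multiples the two factors do not peak together, and the supremum is at most $(1-c)\sqrt2\varphi_*$, with $c$ independent of $\mu$.

Between consecutive multiples, $\varphi(1-p)$ changes by a factor tending to $e^{\pi\mu/2}$. Hence, for small $\mu$, the function $G$ has infinitely many positive local minima accumulating at the boundary. The phase of the periodic orbit imprints the same pattern on $G$ at every scale. Our construction will choose that pattern.

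For later use, append $\dot x_3=x_3-x_3^3$ with $x_3(0)=1-p$. Take $J=[-\frac12,\frac32]$ and the SEP $(0,0,1)$. Then $R=(0,1)$ and both endpoints are simple. A periodic orbit controls $0$, and a saddle controls $1$.

## IV. Main Results

### A. Boundaries Controlled by Saddles

Theorem 1 describes $G$ at a saddle endpoint and gives local convergence. We translate and reflect $p$ so that this endpoint is $0$ and $R$ lies to its right.

**Theorem 1.** *Let $R$ be an interval whose left endpoint $0$ is simple and controlled by an equilibrium. There is $c_*>0$ such that, for $0<\alpha<\min\{1,\nu\}$ and $p\downarrow0$, active pairs exist and each satisfies*
$$G(p)=c_*p+O(p^{1+\alpha}),\qquad DG(p)=c_*+O(p^\alpha).\tag{3}$$
*Set $G(0)=0$. There are locally uniform $d_1,\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$, the algorithm converges from every $p_0\in(0,d_1]$ to the unique solution of $G=\epsilon$ in $[0,d_1]$.*

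Theorem 2 shows that the threshold $\min\{1,\nu\}$ cannot be raised and that convergence need not be superlinear. Write $f(x)=x-x^3$, and take $J=[-\frac12,\frac12]$.

**Theorem 2.**

(a) *Let $\nu\in(0,1)$ be irrational. The system*
$$\dot x_1=f(x_1),\qquad\dot x_2=(f(x_1)-\nu)x_2,\qquad y(p)=(p,e^p),$$
*with SEP $(1,0)$, satisfies the hypotheses of [1, Theorem 1]. For some $c>0$,*
$$G(p)=c_*p-cp^{1+\nu}+o(p^{1+\nu}).$$
*For $\epsilon=0$ and small $p_0>0$, every run has $p^{s+1}/p^s\to1/2$.*

(b) *For $\dot x=(1+p)f(x)$ with $y(p)=p$ and SEP $1$, we have $\nu=\infty$ and*
$$G(p)=c_*p-c_*p^2\log(1/p)+O(p^2).$$

*Remark 1.* In neither example does $G$ extend to a $C^2$ function, contrary to [1, Theorem 1]. The computation of $\lim G''$ in [1] omits stable and logarithmic terms, which matter once the leading terms cancel.

### B. Boundaries Controlled by Periodic Orbits

**Assumption 1.** $R=(p^-,p^+)$ and both endpoints are simple. A periodic orbit controls $p^-$, and an equilibrium controls $p^+$.

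Let $p^+_\epsilon=p^+-O(\epsilon)$ be the solution of $G=\epsilon$ given by Theorem 1 at $p^+$. Local convergence at $p^+$ survives every passive extension. Our main result shows that a passive extension can always destroy it at $p^-$.

**Theorem 3.** *Let a system satisfy Assumption 1, and let $\delta\in(0,1)$. There are a passive extension, a neighborhood $\mathcal U$ of it among all systems on $\mathbb R^{n+1}$, and constants $C,\epsilon_0>0$ with the following property.*

*For every system in $\mathcal U$ whose recovery region is an interval, and every $\epsilon\in[0,\epsilon_0]$, the algorithm converges to $p^+_\epsilon$ from all $p_0\in R$ outside a set of Lebesgue measure at most $C\epsilon^{1-\delta}$. In particular, for $\epsilon=0$ it converges to $p^+$ from almost every $p_0\in R$.*

As $p_0\downarrow p^-$ outside this null set, the true margin tends to zero while the computed margin tends to the full length of $R$.

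**Corollary 1.** *There is a nonempty open set of systems on $\mathbb R^4$, including polynomial systems, for which $R=(p^-,p^+)$ and the algorithm with $\epsilon=0$ converges to $p^+$ from almost every $p_0\in R$.*

*Remark 2.* By Lemma 2 below, $G$ is comparable to $p-p^-$ near $p^-$. A uniformly random guess therefore lands near $p^-$ with $G\le\epsilon$ with probability of order $\epsilon$. In Theorem 3, unlimited iteration improves on this by a factor of at most $C\epsilon^{-\delta}$.

### C. Size of the Convergence Neighborhood under Light Damping

A lightly damped mode imitates a periodic orbit for a time of order $1/\nu$. Theorem 4 uses this to produce the failure within the hypotheses of [1].

**Theorem 4.** *Let $\delta\in(0,1)$. There are smooth vector fields $V^0,V^1$ on $\mathbb R^5$, a smooth $y$, and constants $c,C,\epsilon_0>0$ such that the following hold for the systems $\dot x=V^0(x)+\nu V^1(x)$, $0<\nu<1$.*

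(i) *$R=(0,1)$, and both endpoints are simple and controlled by equilibria. For all but countably many $\nu$, the hypotheses of [1, Theorem 1] hold.*

(ii) *For $0\le\epsilon\le\epsilon_0$, the algorithm converges to $p^+_\epsilon=1-O(\epsilon)$ from all $p_0\in R$ outside a set of measure at most $C(e^{-1/\nu}+\epsilon)^{1-\delta}$.*

(iii) *For $\epsilon=0$, it converges to $0$ from every $p_0\in(0,ce^{-2/\nu})$.*

*Remark 3.* Adding parameters that do not enter the system leaves $G$ unchanged. The Euclidean iteration of [1, Theorem 5] then reduces to (1). Thus these failures occur in every parameter dimension, although we prove openness only for one parameter.

## V. Proofs of Theorems 1–2

In the next two lemmas, $p^*$ is a simple point of either type and $0<\alpha<\min\{1,\nu\}$. We regard $x$ as a function of $t$ and $d=\pm(p-p^*)$.

**Lemma 1.** *The map $K$ and the sign of $d$ can be chosen so that $u>0$ is the recovering branch and*
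$$x(t,0)=K(0,t)+O(e^{-\alpha\lambda t}),\qquad\partial_dx(t,0)=e^{\lambda t}\partial_uK(0,t)+O(e^{(1-\alpha)\lambda t}).\tag{4}$$
*These estimates are locally uniform, and this $K$ depends continuously on the system.*

*Proof.* The first estimate is exponential convergence with asymptotic phase [13], after a shift of $t$ in $K$.

Put $v=\partial_uK(0,\cdot)$. The transition matrix along $K(0,\cdot)$ equals $e^{\lambda(t-s)}v(t)\ell(s)^\top+O(1)$ for $t\ge s$, with $\ell$ bounded. The Jacobians along $x(t,0)$ and $K(0,t)$ differ by $O(e^{-\alpha\lambda t})$. By Gronwall's inequality, the transition matrix along $x(t,0)$ is $O(e^{\lambda(t-s)})$.

Hence $\partial_dx(t,0)$ solves the variational equation along $K(0,\cdot)$ with a forcing $q(t)=O(e^{(1-\alpha)\lambda t})$. Variation of constants gives
$$\partial_dx(t,0)=k\,e^{\lambda t}v(t)+O(e^{(1-\alpha)\lambda t}),\qquad k=\ell(0)^\top\partial_dy+\int_0^\infty e^{-\lambda s}\ell(s)^\top q(s)\,ds.$$

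We check that $k\ne0$. On homogeneous variational solutions along $x(t,0)$, the same coefficient defines a linear functional. It is nonzero, as one sees by starting from $v(t_0)$ at a large time $t_0$. It vanishes on the tangent hyperplane of $W^s(X^*)$, so that hyperplane is its kernel.

Take a smooth curve $\bar y(p)\in W^s(X_p^*)$ with $\bar y(p^*)=y(p^*)$. Its sensitivity grows at most linearly, so $k$ is the value of the functional at $\partial_d(y-\bar y)$. Transversality gives $k\neq0$. Choose the sign of $d$ and rescale $u$ to make $k=1$. All these constructions are locally uniform and continuous in the system. ∎

Extend $K$ to all $u>0$ by the flow, and define
$$\xi(t,d)=K(de^{\lambda t},t),\qquad\mathcal D=d\,\partial_d.$$
We call $\xi$ the *model* at $p^*$. By Proposition 1, $\mathcal D\xi$ is bounded and tends to zero, locally uniformly, as $de^{\lambda t}\to0$ or $\infty$. The two types of boundary point differ in the symmetry of their models:
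$$\partial_t\xi=\lambda\mathcal D\xi\quad\text{(equilibrium)},\qquad\xi(t+T,d)=\xi(t,\Lambda d)\quad\text{(periodic orbit)}.\tag{5}$$

**Lemma 2.** *For small $d>0$ the system recovers, and for all $i\ge0$ and $j\ge1$,*
$$\sup_{t\ge0}|\partial_t^i\mathcal D^j(x-\xi)|\le C_{ij}\,d^\alpha.$$
*Both conclusions are locally uniform.*

*Proof.* We first work on $\Omega=\{t\ge0,\ 0\le de^{\lambda t}\le c_0\}$, with $c_0$ small.

*Step 1: growth bounds.* Put $Y=x(t,d)-x(t,0)$. While $|Y|\le1$,
$$|Y(t)|\le Cde^{\lambda t}+C\int_0^te^{\lambda(t-s)}|Y(s)|^2ds.$$
For small $c_0$, a continuity argument gives $|Y|\le2Cde^{\lambda t}$ on $\Omega$. Thus $\int_0^t|Y|$ is bounded, and the transition matrix along $x(\cdot,d)$ is also $O(e^{\lambda(t-s)})$ on $\Omega$. Induction in the variational equations gives $|\partial_d^jx|\le C_je^{j\lambda t}$. The same bounds hold for $\xi$ by its definition.

*Step 2: the error.* Put $E=x-\xi$. We claim that
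$$|\partial_d^jE|\le C_je^{(j-\alpha)\lambda t}\quad\text{on }\Omega,\qquad j\ge0.\tag{6}$$
Subtract the $j$th variational equations and use $d\le c_0e^{-\lambda t}$. For $j\ge1$ this gives
$$\partial_t\partial_d^jE=D_xV(x,p)\,\partial_d^jE+q_j,\qquad|q_j|\le C\Big(e^{(j-1)\lambda t}+\sum_{l=0}^{j-1}e^{(j-l)\lambda t}|\partial_d^lE|\Big),$$
with bounded initial values.

Fix $d$, and let $e_2(t)=\max_{0\le d'\le d}|\partial_d^2E(t,d')|$. Taylor's theorem and (4) give
$$|\partial_dE|\le Ce^{(1-\alpha)\lambda t}+d\,e_2,\qquad|E|\le Ce^{-\alpha\lambda t}+d^2e_2.$$
Hence $|q_2|\le C(e^{(2-\alpha)\lambda t}+de^{\lambda t}e_2)$. Since $\alpha<1$,
$$e^{-\lambda t}e_2(t)\le Ce^{(1-\alpha)\lambda t}+C\int_0^tde^{\lambda s}\,e^{-\lambda s}e_2(s)\,ds.$$
As $\int_0^tde^{\lambda s}ds\le c_0/\lambda$, Gronwall's inequality proves (6) for $j=2$, and hence for $j\le2$. For $j\ge3$, induction gives $|q_j|\le Ce^{(j-\alpha)\lambda t}$, and (6) follows by variation of constants.

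*Step 3: all times.* Write $u=de^{\lambda t}$. On $\Omega$, for $j\ge1$, we now have
$$|E|\le Cd^\alpha u^{-\alpha},\qquad|\mathcal D^jE|\le Cd^\alpha,\qquad|\mathcal D^jx|+|\mathcal D^j\xi|\le Cu.$$
For any smooth $W$ with bounded derivatives, the chain rule therefore gives
$$|\mathcal D^j(W(x,p)-W(\xi,p^*))|\le Cd^\alpha.\tag{7}$$
Each time derivative of a trajectory is a smooth function of its state and parameter. So (7) proves the estimate on $\Omega$.

At the time $\bar t$ when $u=c_0$, the state is within $Cd^\alpha$ of $K(c_0,\mathbb R)$, a compact subset of the RoA. The system therefore recovers. Hold $\bar t$ fixed and apply (7) there with $W=\partial_s^i\phi_{(s,p)}$. By Proposition 1(ii), the constants are independent of $s\ge0$. This proves the estimate at all times $\bar t+s$. ∎

*Proof of Theorem 1.* Here $d=p$ and $\mathcal D\xi=uK'(u)$. Let $1/c_*=\max_{u>0}\|uK'(u)\|_1$. Lemma 2 gives $pS(p)=1/c_*+O(p^\alpha)$. For small $p$, the norm $\|\mathcal Dx\|_1$ is below $1/(2c_*)$ at $t=0$ and for large $t$. Thus active pairs exist and have $t>0$.

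At an active pair, $\varsigma^\top\partial_t\mathcal Dx=0$. By (5) and Lemma 2,
$$\sup_{t\ge0}|\mathcal D^2x-\lambda^{-1}\partial_t\mathcal Dx|=O(p^\alpha).\tag{8}$$
Since $\mathcal D^2=\mathcal D+p^2\partial_p^2$, we obtain $p^2\varsigma^\top\partial_p^2x=-1/c_*+O(p^\alpha)$. This proves (3).

Choose $d_1$ so that $DG\in[0.9c_*,1.1c_*]$ on $(0,2d_1]$. By Proposition 1(ii), $G$ is locally Lipschitz there, so its difference quotients lie in the same range. For $\epsilon\le0.9c_*d_1$, let $p_\epsilon\in[0,d_1]$ solve $G=\epsilon$. Then
$$\Delta=-\vartheta\,(p-p_\epsilon),\qquad\vartheta\in[9/11,11/9].$$
The half step lies in $R$, so $m\le1$. Each step multiplies $|p-p_\epsilon|$ by at most $13/22$. The run stays in $(0,2d_1]$ and converges to $p_\epsilon$. ∎

*Proof of Theorem 2.* Let $\psi(x)=x/\sqrt{1-x^2}$, so that $\psi'/\psi=1/f$.

(a) We have $\psi(x_1)=\psi(p)e^t$ and $x_2=e^{x_1-\nu t}$. Therefore
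$$\|\partial_px\|_1=\frac{f(x_1)+\psi(p)^\nu q(x_1)}{f(p)},\qquad q(x)=f(x)e^x\psi(x)^{-\nu}.$$
The function $q$ extends continuously to $[0,1]$ and is positive inside. As $p\downarrow0$, every maximizing $x_1$ tends to $1/\sqrt3$. Hence
$$f(p)S(p)=f(1/\sqrt3)+p^\nu\big(q(1/\sqrt3)+o(1)\big),$$
which gives the expansion of $G$.

The time derivative vanishes at an active pair, so $DG$ may be computed with $x_1$ held fixed. Since $\psi$ increases, $pDG/G\le pf'(p)/f(p)<1$. For small $p$, Theorem 1 gives $DG>0$, so the full step leaves $R$. By (3), the half step lands at $p/2+o(p)$.

It remains to check the hypotheses of [1].

- The vector field is independent of $p$. In the coordinates $(x_1,x_2e^{-x_1})$ it is the product of $\dot x_1=f(x_1)$ and a stable linear equation. This gives the conditions of [1, Proposition 1].
- Transversality, nonzero sensitivity, smoothness and the absence of periodic orbits are immediate.
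- The eigenvalues at the saddle and the SEP are $(1,-\nu)$ and $(-2,-\nu)$. Both pairs are nonresonant to every order.
- The function in [1, Assumption 6] is a multiple of the speed $f(x_1)$ along the recovering branch, which has a unique maximum.

(b) Now $\psi(x)=\psi(p)e^{(1+p)t}$, so $\partial_px=f(x)(1/f(p)+t)$. Substitute for $t$ and note that $f\log\psi$ is bounded on $(0,1)$. This gives
$$S(p)=f(1/\sqrt3)\big(1/p+\log(1/p)\big)+O(1).$$
Taking reciprocals proves the claim. ∎

## VI. Proofs of Theorems 3–4

The algorithm commutes with affine changes of $p$, provided $\epsilon$ is rescaled with $G$. We therefore take $R=(0,1)$.

We will make $G$ consist of geometrically scaled V-shaped teeth near $0$. The left arm of each tooth sends the iterate to the left arm of a larger tooth. The right arm also sends it to a left arm. The rounded corners are so expanding that almost no run stays in them.

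### A. Newton's Method on the Teeth

Fix $\Lambda>1$, and put $r=\Lambda^{1/2}$ and $u_1=\Lambda^{1/4}$. For $r'\in(\Lambda^{-1/4},1)$ and $0<\eta\le1$, define
$$\ell_-(u)=\frac{r-u}{r-1},\qquad\ell_+(u)=\frac{u-r'}{1-r'},\qquad g=\frac{\ell_++\ell_-}2+\sqrt{\frac{(\ell_+-\ell_-)^2}4+\eta^2}.$$
Then $1\le\max\ell_\pm\le g\le\max\ell_\pm+\eta$.

Let $b_0=\Lambda^{-2}(r-1)/(2r)$, $u_0=b_0/4$ and $U=[u_0,u_1]$. Fix $r'$ so close to $1$ that $u/\ell_+(u)\le b_0/4$ for $u\ge u_1$. For every $\eta$,
$$u/g(u)\ge b_0\ \text{ on }[\Lambda^{-2},1],\qquad u/g(u)\le b_0/4\ \text{ on }(0,\infty)\setminus U.\tag{9}$$

A *$(Q,\gamma)$-ladder* consists of the following data:

- scales $a_N=\tilde\Lambda^{-N}$, where $\Lambda^{0.9}\le\tilde\Lambda\le\Lambda^{1.1}$;
- for each $N$ with $a_N\le1/(4\Lambda)$, a set $\mathcal G_N$ of at most $Q$ functions within $\gamma$ of $g$ in $C^2(U)$.

A step $\Delta$ at $p$ is *long* if $\Delta\ge(1-p)/2$. It is a *tooth step* if $u=p/a_N\in U$ and $\Delta=-a_N\tilde g(u)/\tilde g'(u)$ for some $N$ and $\tilde g\in\mathcal G_N$. We allow $\tilde g'(u)=0$, in which case the run breaks down. Tooth steps occur only at $p<1/4$.

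**Lemma 3.** *Given $\Lambda$, $Q$ and $\delta\in(0,1)$, there are $\eta,\gamma,C>0$ with the following property. Let $\rho\ge0$ and $\bar p<1$. Suppose that at each $p\in[\rho,\bar p]\cap R$ active pairs exist, and each gives a long step or a tooth step of a fixed $(Q,\gamma)$-ladder. Then every run enters $(\bar p,1)$, except from initial values in a set of measure at most $C\rho^{1-\delta}$.*

*Proof.* Write $\ell_+-\ell_-=2k(u-1)$ with $k>0$, and let $I=[1-L\eta,1+L\eta]$. To the left and right of $I$, the derivative $g'$ is within $1/(2kL^2)$ of $\ell_-'$ and $\ell_+'$, respectively. On $I$,
$$g''=k^2\eta^2\big(k^2(u-1)^2+\eta^2\big)^{-3/2}\ge c_L/\eta.$$

Fix $L$ large and $\gamma$ small. For all small $\eta$, every ladder function satisfies
$$u-\frac{\tilde g(u)}{\tilde g'(u)}\in\begin{cases}[\Lambda^{0.4},\Lambda^{0.6}],&u\in U\text{ left of }I,\\ [\Lambda^{-0.5},(1+r')/2],&u\in U\text{ right of }I.\end{cases}\tag{10}$$
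Also $I\subset((1+r')/2,u_1)$. On $I$ we have $1/2\le\tilde g\le C$, $|\tilde g'|\le C$ and $\tilde g''\ge c/\eta$, with $c,C$ independent of $\eta$. Call the three kinds of tooth step *left*, *right* and *corner* steps.

*Left, right and long steps.* By (10), left and right steps need no backtracking. Suppose one of them has index $N$, and the next step is a tooth step with index $N'$ and coordinate $u'\le u_1$.

- After a left step, (10) forces $N'<N$ and $u'\le\Lambda^{-0.3}$.
- After a right step, it forces $N'\le N$ and $u'\le(1+r')/2$.

In both cases the next step is a left step. Left steps move to the right, and a right step from $p$ lands above $p/\Lambda$.

Thus a run making a left or right step from $p\ge\Lambda\rho$ stays above $\rho$. The index cannot decrease forever, so the run passes $\bar p$ or makes a long step. A long step lands at or above $(1+p)/2$, even after backtracking. All later steps are then long until the run passes $\bar p$.

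*Corner steps.* Fix $N$, $\tilde g$ and $m$. The interval $a_NI$ has at most two subintervals on which $\tilde g'\ne0$. On each, the map
$$F(p)=p-2^{-m}a_N(\tilde g/\tilde g')(p/a_N)$$
is injective, because
$$F'(p)=1-2^{-m}+2^m\,\frac{(F(p)-p)^2}{a_N^2}\,\frac{\tilde g''}{\tilde g}>0.$$

Suppose backtracking selects this $m$, and put $q=F(p)$. If $m=0$, then $|q-p|\ge ca_N$. If $m\ge1$, the doubled step leaves $(0,1)$, so $|q-p|\ge p/2$. Since $p/a_N\in U$, both cases give $|q-p|\ge c\max\{a_N,q\}$. Therefore
$$F'(p)\ge c\,2^m\eta^{-1}\max\{1,q/a_N\}^2.$$

Let $\mu_\delta$ be the finite measure $p^{-\delta}dp$ on $(0,1)$. For a Borel set $B$, let $\mathcal P(B)$ be the set of points from which some corner step of the ladder lands in $B$. Change variables on each branch and sum over $\tilde g$ and $m$:
$$\mu_\delta(\mathcal P(B))\le CQ\eta\int_B\sum_N\frac{(q/a_N)^\delta}{\max\{1,q/a_N\}^2}\,d\mu_\delta(q)\le C_\delta Q\eta\,\mu_\delta(B).$$
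The last sum is bounded by two geometric series. Choose $\eta$ so that $C_\delta Q\eta\le1/2$.

Let $B_0$ consist of $(0,\Lambda\rho)\cap R$ and the countably many points where a corner step breaks down. A run that never passes $\bar p$ either makes corner steps forever or reaches $B_0$ by corner steps alone. Its initial value lies in
$$\bigcap_{s\ge0}\mathcal P^s(R)\ \cup\ \bigcup_{s\ge0}\mathcal P^s(B_0).$$
The first set is null. The second has $\mu_\delta$-measure at most $2\mu_\delta(B_0)\le C\rho^{1-\delta}$. Finally, $\mu_\delta$ dominates Lebesgue measure. ∎

### B. A Criterion on Trajectories

Fix $T>0$, take $Q=2^n$, and fix $g$ and $\gamma$ from Lemma 3. Choose $\chi\in C_c^\infty(-T/4,T/4)$ with $\chi(\tau)=1-\tau^2$ on some interval $[-\tau_0,\tau_0]$ and $0\le\chi<1$ elsewhere.

Choose $b\in C_c^\infty(0,\infty)$ with
$$b'=1/g\ \text{ on }U,\qquad|ub'(u)|\le b_0/2\ \text{ off }U.\tag{11}$$
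To obtain $ub'$, cut off $u/g$ outside $U$ using (9), and subtract a long, low bump so that the integral against $du/u$ vanishes.

Let $z:[0,\infty)\times[0,1]\to\mathbb R^{n+1}$ be smooth, and define $G$ and the algorithm from $z$. Let $\zeta:\mathbb R\times(0,\infty)\to\mathbb R^{n+1}$ be smooth with
$$\zeta(t+\tilde T,p)=\zeta(t,\tilde\Lambda p),\qquad\tilde T\in[0.9T,1.1T],\quad\tilde\Lambda\in[\Lambda^{0.9},\Lambda^{1.1}].$$
Let $0<p_1<p_2<1$. We require $p_1$ so small that $a_N\le p_1/u_0$ implies $a_N\le1/(4\Lambda)$ and $N\tilde T\ge1+T$ for all such $\tilde T,\tilde\Lambda$.

For $M\ge1$ and $A,\beta,\lambda_+>0$, consider the following conditions. Each strict inequality is required of the supremum or infimum over the stated range. The last coordinate vector is denoted $e_{n+1}$.

- **(C1)** The function $M^{-1}u\partial_u\zeta(\tau,u)-\chi(\tau)ub'(u)e_{n+1}$ has $\ell^1$ norm less than $\beta$ for $|\tau|\le3T/4$ and $u>0$. Its $C^2$ norm on $[-\tau_0,\tau_0]\times U$ is also less than $\beta$.

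- **(C2)** $\|\partial_t^i(p\partial_p)^j(z-\zeta)\|_1<\beta$ for $t\ge1$, $0<p\le p_1u_1/u_0$, $j\ge1$ and $i+j\le3$.

- **(C3)** $\|\partial_p^2z-\partial_pz\|_1<A/4$ whenever $t\le1$ or $p\in[p_1,p_2]$. For $p\in(0,1)$, also $\|\partial_pz(0,p)\|_1>3A/4$ and $\limsup_{t\to\infty}\|\partial_pz\|_1<A/2$.

- **(C4)** With $d=1-p$, $\mathcal D=d\partial_d$, and $p$ ranging over $[p_2,1)$,
$$3\sup_p\sup_{t\ge1}\|\mathcal D^2z-\lambda_+^{-1}\partial_t\mathcal Dz\|_1<\inf_p\sup_{t\ge1}\|\mathcal Dz\|_1.$$

**Lemma 4.** *There is $\beta>0$, depending only on $\Lambda,g,\gamma,\chi$, such that (C1)–(C4) imply the hypothesis of Lemma 3 with $\rho=2Mu_1\epsilon/\gamma$. This holds for any $\bar p\in[p_2,1)$, provided $3\epsilon\|\partial_pz\|_1\le1$ whenever $t\le1$ or $p\in[p_1,\bar p]$.*

*Proof.* By (C3), $S>3A/4$ and active pairs exist. Let $(t,\varsigma)$ be active at $p\in[\rho,\bar p]\cap R$. The step is
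$$\Delta=(1-\epsilon S)\,\frac{S}{\varsigma^\top\partial_p^2z}.$$

*Case 1: $t\le1$ or $p\in[p_1,p_2]$.* By (C3), $|\varsigma^\top\partial_p^2z-S|\le S/3$. Hence $\Delta\ge\frac23\cdot\frac34=\frac12$, and the step is long.

*Case 2: $t>1$ and $p>p_2$.* Here $\varsigma^\top\partial_t\mathcal Dz=0$, so (C4) gives $|d^2\varsigma^\top\partial_p^2z-dS|\le dS/3$. Hence $\Delta\ge d/2$, and the step is long.

*Case 3: $t>1$ and $p<p_1$.* Write any time at least $1$ as $N\tilde T+\tau$ with $|\tau|\le\tilde T/2$, and put $u=p/a_N$. The symmetry of $\zeta$, together with (C1) and (C2), gives
$$\|M^{-1}p\,\partial_pz(N\tilde T+\tau,p)-\chi(\tau)ub'(u)e_{n+1}\|_1\le2\beta.\tag{12}$$

Some $N$ has $u\in[\Lambda^{-2},1]$. Taking $\tau=0$ and using (9) shows that $pS/M\ge b_0-2\beta$. At the active time, therefore, $\chi(\tau)|ub'(u)|\ge b_0-4\beta$. For small $\beta$, (11) and (12) force $u\in U$ and $\varsigma_{n+1}=1$.

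Comparison with time $N\tilde T$ gives $\chi(\tau)\ge1-8\beta/b_0$. Thus $|\tau|<\tau_0$ for small $\beta$.

For each $N$ with $a_N\le p_1/u_0$ and each $\varsigma$ with $\varsigma_{n+1}=1$, define
$$H(\tau,u)=\frac{a_N}M\,\varsigma^\top\partial_pz(N\tilde T+\tau,a_Nu)\quad\text{on }[-\tau_0,\tau_0]\times U.$$
By (C1) and (C2), $H$ is within $C\beta$ of $(1-\tau^2)/g(u)$ in $C^2$. It is therefore strictly concave in $\tau$, with a unique interior maximizer $\tau(u)=O(\beta)$.

Define $\tilde g(u)=1/H(\tau(u),u)$. Then
$$(1/\tilde g)'=H_u,\qquad(1/\tilde g)''=H_{uu}-H_{u\tau}^2/H_{\tau\tau}.$$
Thus $\|\tilde g-g\|_{C^2(U)}\le\gamma/2$ for small $\beta$.

At the active pair, $G=a_N\tilde g(u)/M$ and $DG=\tilde g'(u)/M$. So the step is the tooth step of $\tilde g-M\epsilon/a_N$. Since $a_N\ge\rho/u_1$, this function is within $\gamma$ of $g$. There are at most $2^n$ such functions for each $N$. ∎

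### C. Construction of the Systems

*Proof of Theorem 3.* Let $T,\Lambda,K,\xi$ belong to the endpoint $0$. Let $\lambda_+$ be the unstable eigenvalue at the endpoint $1$. Fix $g,\gamma,\chi,b,\beta$ as above.

*The added state.* The map $K$ is an injective immersion of $(0,\infty)\times\mathbb R/T\mathbb Z$. It tends uniformly to $X^*$ as $u\to0$ and to $X^s_0$ as $u\to\infty$. Hence it is a proper embedding into $\mathbb R^n\setminus(X^*\cup\{X_0^s\})$. The formula
$$h(\xi(\tau,u))=M\chi(\tau)b(u),\qquad|\tau|\le T/2,\quad u>0,\tag{13}$$
therefore defines a smooth, compactly supported function on an embedded surface. Extend it to $h\in C_c^\infty(\mathbb R^n)$. Formula (13) remains valid for $|\tau|\le3T/4$, since both sides vanish on the added range.

Use this $h$ in (2). The trajectory of the extension and its model at $0$ are
$$z=\hat x+Ae^{p-\kappa t}e_{n+1},\qquad\hat x=(x,h(x)),\qquad\zeta=(\xi,h(\xi)).$$
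Neither $\hat x$ nor $\zeta$ depends on $A$ or $\kappa$. Choose the constants in the following order.

1. The function in (C1) equals $(M^{-1}\mathcal D\xi,0)$. Choose $M$ so large that (C1) holds, and fix $h$.

2. Apply Lemma 2 at both endpoints to $\hat x$, which is the extension with $A=0$. For small $p_1$, it satisfies (C2). As $p_2\to1$, the left side of (C4) tends to zero by (8), while the right side has a positive limit. Fix $p_2$ so that $\hat x$ satisfies (C4).

3. The difference $\partial_p^2z-\partial_pz=\partial_p^2\hat x-\partial_p\hat x$ is bounded on the range in (C3). The limit of $\partial_pz$ as $t\to\infty$ is the derivative of the extended SEP. Neither depends on $A$ or $\kappa$, so a large $A$ gives (C3).

4. As $\kappa\to\infty$, each derivative of $Ae^{p-\kappa t}$ tends to zero uniformly on $t\ge1$. Choose $\kappa$ so large that $z$ satisfies (C2) and (C4).

*Perturbations.* Both simple endpoints persist for nearby systems. Move them to $0$ and $1$ by an affine change of $p$ near the identity. Lemma 2 and compactness show that $(0,1)$ still recovers. If $R$ is an interval, it equals $(0,1)$.

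Use the perturbed system's own model, period, multiplier and eigenvalue in (C1)–(C4). Condition (C1) persists because the model varies continuously and $u\partial_u\zeta$ tends to zero locally uniformly as $u\to0$ or $\infty$. Condition (C3) persists by continuous dependence and Proposition 1(ii).

For (C2) and (C4), split the range of $p$ in two. On a small enough interval next to the endpoint, they hold by the local uniformity of Lemma 2. The rest is a compact subset of $R$, where Proposition 1(ii) gives continuity in the system, uniformly in time.

Finally, Theorem 1 gives a locally uniform $\bar p\in[p_2,1)$ such that every run entering $(\bar p,1)$ converges to $p_\epsilon^+$ for small $\epsilon$. The restriction on $\epsilon$ in Lemma 4 is also locally uniform. Lemmas 3 and 4 bound the measure of the exceptional set by $C\epsilon^{1-\delta}$. ∎

*Proof of Corollary 1.* Apply Theorem 3 to the three-dimensional system of Section III. For $p\notin[0,1]$, the trajectory converges to an attracting hyperbolic equilibrium or periodic orbit other than the SEP. So do the two nonrecovering branches. The same is true of the extension.

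Steps 1–2 of Lemma 2 also apply with $d$ and $u$ reversed. For nearby systems, trajectories just outside either endpoint therefore pass close to a compact part of a nonrecovering branch, and do not recover. Compactness handles the remaining parameter values. Thus $R$ is an interval for every nearby system. Polynomial systems are dense in our topology. ∎

*Proof of Theorem 4.* Take $J=[-\frac12,\frac32]$ and
$$\dot x_1=f(x_1),\qquad\dot x_2=\sqrt2f(x_2),\qquad\dot v=(-\nu+\mathrm i)v,$$
where $v\in\mathbb C$. The initial condition is $(p,1-p,1)$ and the SEP is $(1,1,0)$. Then $R=(0,1)$, with simple endpoints controlled by equilibria. The planar part $x=(x_1,x_2)$ has model $\xi(t,p)=(\psi^{-1}(pe^t),1)$ at $0$.

Take $T=2\pi$, $\Lambda=e^{2\pi}$ and $n=2$ in Section VI-B. For $|\tau|\le\pi$ and $0<x_1<1$, put
$$h_0(x_1,\tau)=M\chi(\tau)\,b(\psi(x_1)e^{-\tau}).$$
Extend it periodically in $\tau$ and by zero in $x_1$. It vanishes unless $c_1\le\psi(x_1)\le C_1$, for some $c_1,C_1>0$.

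Let $\omega\in C_c^\infty(e^{-2},2)$ equal $1$ on $[e^{-1},1]$. Form the extension (2) with
$$h(x,v)=\omega(|v|)\,h_0(x_1,\arg v).$$
Once $M,A,\kappa$ are fixed, its vector field has the form $V^0+\nu V^1$. The sensitivity of $v$ is zero, and
$$w=\omega(e^{-\nu t})\,h_0(x_1,t)+Ae^{p-\kappa t}.$$

*Part (ii).* If $p>C_1e^{-1/\nu}$, then $h_0(x_1,t)$ vanishes for $t\ge1/\nu$. On this range of $p$, the algorithm coincides with the one defined by
$$z=\big(x,\ h_0(x_1,t)+Ae^{p-\kappa t}\big),$$
which is independent of $\nu$.

Put $\zeta=(\xi,h_0(\xi_1,t))$. It has the symmetry required in Section VI-B, and its last coordinate is given by (13). We have $h_0(x_1(t,p),t)=\zeta_3(t,\psi(p))$. All derivatives of $\zeta_3$ in $t$ and $\log p$ are bounded, and $\log(\psi(p)/p)$ is $O(p^2)$ with all its derivatives in $\log p$. Hence the estimate of Lemma 2 at $0$ also holds for this coordinate. For $p$ near $1$, the term $h_0(x_1,t)$ vanishes identically.

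Choices 1–4 in the proof of Theorem 3 now give $M,p_1,p_2,A,\kappa$, independent of $\nu$, for which $z$ satisfies (C1)–(C4). We may take $\kappa\notin\mathbb Q(\sqrt2)$.

Near $1$, apply Theorem 1 to the fixed system with trajectory $(x,Ae^{p-\kappa t})$. Then Lemmas 3 and 4, with
$$\rho=\max\{2C_1e^{-1/\nu},\ 2Mu_1\epsilon/\gamma\},$$
prove (ii).

*Part (iii).* If $\psi(p)<c_1e^{-2/\nu}$, then $h$ vanishes along the whole trajectory. Theorem 1, applied at $0$ to the same fixed system, gives a decreasing run converging to $0$ from every $p_0<ce^{-2/\nu}$.

*Part (i).* The vector field is independent of $p$ and smoothly conjugate to a product of two bistable scalar equations and a stable linear system. The hypotheses of [1] are checked as in Theorem 2(a). The recovering branches have $v=w=0$, so their speeds have unique maxima. Nonresonance holds whenever $1,\sqrt2,\kappa,\nu$ are rationally independent, which excludes only countably many $\nu$. ∎

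## VII. Conclusion

For smooth one-parameter systems, the guarantees available at a simple endpoint of the recovery interval depend on what controls it. At a saddle, a continuous scaling symmetry makes $G$ asymptotically affine and the algorithm locally convergent. Even there, $G$ need not be $C^2$, and the convergence neighborhood can be exponentially small in the inverse damping. At a periodic orbit the symmetry is only discrete, and the algorithm can miss the endpoint from almost every nominal value, for an open set of systems.

The added states are designed and have large gain, and we make no claim about how often the failure occurs in physical models. The results do show that a guarantee for the general class requires a safeguard beyond (1), such as a bracket of recovering and nonrecovering parameter values.
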